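# A Quadratic Barrier for Testing Granger Causality over All Stable Sparse Gaussian Bivariate Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bivariate autoregression of order $p$ whose target equation has $k$ nonzero coefficients and $n$ observed responses. The LASSO-based guarantee of Das and Babadi detects Granger causal effects of size $k\log p/n$, with constants that depend on the unknown process. We determine what is possible with absolute constants. Over all stable, stationary Gaussian models with $6\le k\le 2p$, the smallest uniformly detectable value of Geweke's causality measure is of order $(k^2+k\log p)/n$. The lower bound holds for every test when $n\ge k$. A best-subset test attains it when $n$ exceeds a constant multiple of $k^2+k\log p$. The quadratic term comes from nearly unstable models in which a smooth trend conceals the direction of time. The same models show that the classical likelihood ratio statistic, nominally $\chi^2_p$, can be of order $p^2$ under the null hypothesis for large $p$ and every $n\ge p^3$. The upper bound rests on a sharp inequality for least squares with predictable, jointly stationary Gaussian regressors, which involves neither a condition number nor the sample size.

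## I. Introduction

A time series $y_t$ has a Granger causal (GC) influence on $x_t$ if its past improves the prediction of $x_t$ [1]. Geweke's measure $\mathcal F$ quantifies the improvement as a log-ratio of prediction error variances [2]. The classical test fits a *full* and a *reduced* autoregression of order $p$ by ordinary least squares (OLS), and refers their likelihood ratio to a $\chi^2_p$ distribution.

When $p$ is large, these fits are usually regularized [3]. Das and Babadi [4] compare the training errors of two LASSO fits. Their main theorem gives a detection guarantee when $n\gtrsim k\log p$ and the cross-regression coefficients have squared norm $\gtrsim k\log p/n$. Its constants depend on the noise covariance and on the extreme singular values of the characteristic polynomial, which the user does not know. Their converse concerns their own statistic, and they leave necessary conditions for arbitrary tests open.

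It is natural to expect that the process-dependent constants are an artifact of the LASSO. For Gaussian regression with independent rows, Verzelen [5] showed that a $k$-sparse signal of prediction strength $k\log p/n$ can be detected under *any* design covariance, provided $k\log p\lesssim n$.

For time series, unit roots are known to produce nonstandard limits for GC statistics [6], [7]. Lag augmentation restores the usual asymptotics when the order of integration is bounded [8], also in high dimensions under regularity conditions [9]. At the other extreme, GC cannot be tested against an unrestricted nonparametric null [10], [11]. To our knowledge, the finite-sample limit over the stable Gaussian autoregressions has not been determined.

In this paper we determine it, and find that the analogy with independent regression fails. Our contributions are as follows.

1. **A lower bound for all tests.** For $6\le k\le2p$ and $n\ge k$, no test uniformly detects effects below a constant multiple of $(k^2+k\log p)/n$. Even for a dense model of known order $p$, an effect of fixed size requires order $p^2$ responses.
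2. **A matching test.** Replacing the LASSO by best-subset selection in the statistic of [4] attains this rate when $n\gtrsim k^2+k\log p$.
3. **The worst case of the classical test.** Its null statistic can be of order $p^2$ for arbitrarily long records.

In summary, the process-dependent constants can be removed at an additive price of $k^2$, and at no smaller price. The lower bounds use roots arbitrarily close to the unit circle, so they make no claim about subclasses with fixed spectral bounds. The matching test uses exhaustive search.

Section II formulates the problem, Section III states and proves the results, and Section IV concludes. Technical estimates are proved in the appendices.

## II. Background and Problem Formulation

The letters $c,C$ denote positive absolute constants that may change between occurrences. A *white* process is i.i.d. $\mathcal N(0,1)$, and $L$ is the lag operator. For a function $f$ on the unit circle, $\bar f(z):=f(1/z)$ and $\int f$ is its average. Spectral densities are normalized so that a white process has density $1$. We write $\mathrm{TV}$ for total variation distance, and $\operatorname{dist}_{\boldsymbol\Gamma}$ for distance in the norm $(\mathbf v^\top\boldsymbol\Gamma^{-1}\mathbf v)^{1/2}$. Finally, $e_j(\mathbf T)$ is the $j$th elementary symmetric function of the eigenvalues of $\mathbf T$.

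### A. Granger Causality in the BVAR Model

We observe $\{x_t,y_t\}_{t=-p+1}^n$ from the bivariate autoregressive (BVAR) model

$$
\mathbf A(L)\begin{bmatrix}x_t\\y_t\end{bmatrix}=\begin{bmatrix}\epsilon_t\\\epsilon'_t\end{bmatrix},\qquad \mathbf A(z)=\mathbf I-\sum_{j=1}^p\mathbf A_jz^j .
$$

For $t=1,\dots,n$, the first equation reads $\mathbf x=\mathbf X\boldsymbol\theta+\boldsymbol\epsilon$. The first $p$ columns of $\mathbf X$ are lags of $x$ and the last $p$ are lags of $y$, with $\boldsymbol\theta=[\boldsymbol\theta_{(1)};\boldsymbol\theta_{(2)}]$ split accordingly. The null hypothesis is $\boldsymbol\theta_{(2)}=\mathbf 0$.

Let $\hat x_t:=\mathbb E[x_t\mid x_s,\ s<t]$ and $\tilde\epsilon_t:=x_t-\hat x_t$. Geweke's measure is

$$
\mathcal F:=\log\frac{\operatorname{var}(\tilde\epsilon_t)}{\operatorname{var}(\epsilon_t)} .
$$

We measure effects by $\mathcal F$ because rescaling $y$ changes $\|\boldsymbol\theta_{(2)}\|$ arbitrarily without changing the testing problem.

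### B. A Best-Subset GC Statistic

For $S\subset\{1,\dots,2p\}$, let $\mathrm{RSS}(S)$ be the residual sum of squares of $\mathbf x$ regressed on the columns in $S$. Define

$$
R_{\rm full}:=\min_{|S|\le k}\mathrm{RSS}(S),\qquad R_{\rm red}:=\min_{\substack{S\subset\{1,\dots,p\}\\|S|\le k}}\mathrm{RSS}(S),\qquad \mathcal T:=\frac{R_{\rm red}}{R_{\rm full}}-1 .
$$

This is the statistic of [4] with a sparsity constraint in place of the $\ell_1$ penalty.

## III. Theoretical Results

### A. Key Assumptions

We use the two assumptions of [4].

**Assumption 1.** The noise is i.i.d. centered Gaussian with positive definite covariance, $\det\mathbf A(z)\ne0$ for $|z|\le1$, and the process is stationary.

**Assumption 2.** $\|\boldsymbol\theta\|_0\le k$. The second equation need not be sparse.

Let $\mathcal P(p,k)$ be the class of all such models. The *detection limit* $\mathcal F^*(n,p,k)$ is the infimum of those $f>0$ for which some test satisfies

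$$
\sup_{\mathcal P(p,k):\ \boldsymbol\theta_{(2)}=\mathbf 0}\mathbb P[\text{reject}]\;+\sup_{\mathcal P(p,k):\ \mathcal F\ge f}\mathbb P[\text{accept}]\le\frac12 .
$$

We say that an effect $f$ is *$\varepsilon$-hidden* in $\mathcal P(p,k)$ if there are two priors on this class, one supported on the null and one on $\{\mathcal F\ge f\}$, whose mixture laws for the data are within $\varepsilon$ in total variation. The two worst-case errors of any test then sum to at least $1-\varepsilon$. In particular, if $f$ is $1/3$-hidden, then $\mathcal F^*\ge f$.

### B. Main Theoretical Results

**Theorem 1 (Main Theorem).** *Let $6\le k\le2p$ and $D:=k^2+k\log(2p)$. Then*

$$
\mathcal F^*(n,p,k)\ge\frac{cD}n\quad\text{if } n\ge k,\qquad\qquad \mathcal F^*(n,p,k)\le\frac{CD}n\quad\text{if } n\ge CD .
$$

*Proof.* Theorem 2 below, with $m=\lfloor k/6\rfloor$, gives $\mathcal F^*\ge ck^2/n$. This proves the lower bound when $\log p<C_1k$. Otherwise Theorem 3 supplies the term $ck\log p/n$. The upper bound is Corollary 1 with $\delta=1/4$. ∎

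**Theorem 2 (Quadratic Barrier).** *Let $m\ge1$, $p\ge3m$ and $n\ge m$ be integers. Then the effect $m^2/(1100\,n)$ is $3^{-m}$-hidden in $\mathcal P(p,5m)$.*

*Proof.* We first build a null and an alternative whose paths differ by almost a polynomial. We then embed both in the sparse model, conceal the polynomial, and make the initial segment uninformative.

**Step 1.** Set

$$
N:=n+m,\quad \eta:=\frac m{200eN},\quad \varrho:=1-\eta,\quad d(z):=(1-\varrho z)^m,\quad \Lambda:=(16\eta)^m. \tag{1}
$$

Let $q$ be the real polynomial of degree at most $m$ with $q\bar d+\bar qd=\Lambda$, and put $h:=q/d$. For independent white processes $u,\nu$, define

$$
v^0:=h(L)u+d(L)^{-1}\nu,\qquad v^1:=-\bar h(L)u+d(L)^{-1}\nu. \tag{2}
$$

On the window $t=-m+1,\dots,n$, let $\boldsymbol\Delta$ be the vector $v^0-v^1$, let $\boldsymbol\Gamma$ be the covariance of $d(L)^{-1}\nu$, and let $\Pi$ be the space of polynomials in $t$ of degree below $2m$. Appendix A shows that $q$ exists and establishes the following.

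- **(a)** Each $(u,v^i)$ is a BVAR$(m)$ process satisfying Assumption 1, with characteristic polynomial $\mathbf B_i(z)$. The first row of $\mathbf B_0$ is $[1,0]$.
- **(b)** Geweke's measure from $v^1$ to $u$ is at least $m\eta\ge m^2/(1100n)$.
- **(c)** $\mathbb E\operatorname{dist}^2_{\boldsymbol\Gamma}(\boldsymbol\Delta,\Pi)\le9^{-m}$.

**Step 2.** Let $M:=p-m$. For distinct $\omega_1,\dots,\omega_m\in(0,\pi)$, define

$$
a_r(z):=\prod_{j=1}^m(1-2rz\cos\omega_j+r^2z^2).
$$

Let $W$ be the span of the sequences $\cos\omega_jt$ and $\sin\omega_jt$ on the window. It is the solution space of the recurrence $a_1(L)w=0$. As all $\omega_j\to0$, we have $a_1(z)\to(1-z)^{2m}$, and hence $W\to\Pi$. By (c), we can fix frequencies outside $(2\pi/M)\mathbb Z$ such that

$$
\mathbb E\operatorname{dist}^2_{\boldsymbol\Gamma}(\boldsymbol\Delta,W)\le2\cdot9^{-m}. \tag{3}
$$

For $r,r'\in(0,1)$ and $g(z)=\sum_{j=1}^{2m}g_jz^j$, define under hypothesis $i\in\{0,1\}$

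$$
x:=a_r(L)^{-1}u,\qquad \tilde y:=v^i+g(L)x,\qquad y:=(1-r'L^M)^{-1}\tilde y .
$$

Then $(x,y)$ satisfies Assumption 1 with

$$
\mathbf A(z)=\mathbf B_i(z)\begin{bmatrix}a_r(z)&0\\-g(z)&1-r'z^M\end{bmatrix}.
$$

The degree is at most $\max(3m,m+M)=p$. The first equation involves at most $3m$ lags of $x$ and $2m$ lags of $y$. For $i=0$ it involves no lag of $y$.

The past of $x$ spans the same space as the past of $u$. The same holds for $(x,y)$ and $(u,v^i)$. Since $x_t-u_t$ lies in the past of $x$, the bound (b) also holds for $(x,y)$ when $i=1$.

Under both hypotheses we use the prior $(g_1,\dots,g_{2m})\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$. We will choose $\tau$, then $r$, then $r'$.

**Step 3.** Fix any $\tau>0$. We compare the two mixture laws of the pair consisting of the entire sequence $x$ and of $\tilde y$ on the window. The law of $x$ is the same under both.

Let $\mathbf Y$ be the $N\times2m$ matrix with entries $x_{t-j}$, $1\le j\le2m$. Given $x$, the vector $\tilde{\mathbf y}$ is Gaussian with covariance $\boldsymbol\Gamma+\tau^2\mathbf Y\mathbf Y^\top$, and the two conditional means differ by $\boldsymbol\Delta$. The Kullback–Leibler divergence is therefore

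$$
\mathrm{KL}_r=\tfrac12\,\mathbb E\big[\boldsymbol\Delta^\top(\boldsymbol\Gamma+\tau^2\mathbf Y\mathbf Y^\top)^{-1}\boldsymbol\Delta\big].
$$

As $r\uparrow1$, the spectral measure of $\sqrt{1-r}\,x$ converges to one supported on the points $\pm\omega_j$, with positive mass at each. Its covariances with $\boldsymbol\Delta$ and with $u$ vanish, because $\sqrt{1-r}\int|a_r|^{-1}\to0$. Thus $(\boldsymbol\Delta,\sqrt{1-r}\,\mathbf Y)$ converges in law to $(\boldsymbol\Delta,\mathbf Y_*)$, where

$$
(\mathbf Y_*)_{tj}=\sum_{\omega\in\{\pm\omega_1,\dots,\pm\omega_m\}}\alpha_\omega e^{\mathrm i\omega t}e^{-\mathrm i\omega j}
$$

and all $\alpha_\omega\neq0$ almost surely. The Vandermonde matrix $(e^{-\mathrm i\omega j})$ is invertible, so $\mathbf Y_*$ has column space $W$.

For any $K>0$, we have $\tau^2\ge K(1-r)$ when $r$ is near $1$. All the quadratic forms involved are dominated by $\boldsymbol\Delta^\top\boldsymbol\Gamma^{-1}\boldsymbol\Delta$, whose law is fixed. Hence

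$$
\limsup_{r\uparrow1}\mathrm{KL}_r\le\tfrac12\,\mathbb E\big[\boldsymbol\Delta^\top(\boldsymbol\Gamma+K\mathbf Y_*\mathbf Y_*^\top)^{-1}\boldsymbol\Delta\big].
$$

As $K\to\infty$, the right side tends to $\frac12\mathbb E\operatorname{dist}^2_{\boldsymbol\Gamma}(\boldsymbol\Delta,W)$. By (3) and Pinsker's inequality, the two mixture laws of $(x,\tilde{\mathbf y})$ satisfy

$$
\limsup_{r\uparrow1}\mathrm{TV}\le3^{-m}/\sqrt2. \tag{4}
$$

**Step 4.** An invertible map depending only on $r'$ sends the data to the observed $x$, the vector $\tilde{\mathbf y}$, and

$$
\mathbf y_{\rm in}:=\sqrt{1-r'^2}\,(y_{-p+1},\dots,y_{-m}).
$$

For fixed $g$ and $r$, the spectral density of $\tilde y$ is

$$
f_{0,g}=|h+g/a_r|^2+|d|^{-2}\qquad\text{or}\qquad f_{1,g}=|-\bar h+g/a_r|^2+|d|^{-2}.
$$

As $r'\uparrow1$, the covariance of $\mathbf y_{\rm in}$ converges to the circulant matrix $\mathbf C_{i,g}$ whose eigenvalues are the values of $f_{i,g}$ at the $M$th roots of unity. Its covariance with the other two blocks tends to zero, since $(x,\tilde y)$ has summable covariances. The Gaussian limit is nondegenerate, so convergence holds in total variation. By dominated convergence, it also holds after averaging over $g$.

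We have $f_{0,0}=f_{1,0}>0$. Moreover, $|a_r|$ is bounded below at the $M$th roots of unity, uniformly in $r$. So for any $\varepsilon>0$ we can choose $\tau$ so small that

$$
\mathbb E_g\,\mathrm{TV}\big(\mathcal N(\mathbf 0,\mathbf C_{i,g}),\mathcal N(\mathbf 0,\mathbf C_{0,0})\big)\le\varepsilon\qquad\text{for both } i \text{ and all } r.
$$

In the limit $r'\uparrow1$, the block $\mathbf y_{\rm in}$ then adds at most $2\varepsilon$ to (4). Take $\varepsilon=3^{-m}/10$, then any $r$ sufficiently close to $1$, and finally $r'$ sufficiently close to $1$. The total distance is at most $3^{-m}$. ∎

The term $k\log p$ matters only when $\log p$ exceeds $k$. The second-moment calculation below is standard in sparse regression [5], [12]. The additional task here is to prevent the $p$ initial samples from revealing the active lags.

**Theorem 3 (Cost of Unknown Lags).** *There is an absolute constant $C_1$ such that, for $k\ge2$, $\log p\ge C_1k$ and $n\ge1$, the effect $ck\log p/n$ is $1/3$-hidden in $\mathcal P(p,k)$.*

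*Proof.* **Step 1.** Let $b(z)$ have $s:=k-1$ nonzero coefficients, at lags in $\{1,\dots,p-1\}$, and let $\sigma>0$. Consider the model with noise $(\sigma u_t,\nu_t)$, where $u,\nu$ are independent and white, and

$$
\mathbf A(z)=\begin{bmatrix}1-(1-\delta\sigma^2)z^p&-b(z)\\\delta z^p\bar b(z)&1\end{bmatrix}.
$$

Put $w:=\sigma u+b(L)\nu$, $f:=\sigma^2+b\bar b$ and $\varphi:=z^p(1-\delta f)$. Then $\det\mathbf A=1-\varphi$. For small $\delta>0$, the polynomial $\varphi$ has modulus below $1$ on the circle, so the model belongs to $\mathcal P(p,k)$. Since $x=(1-\varphi(L))^{-1}w$, the Kolmogorov–Szegő formula gives

$$
\mathcal F=\int\log(1+|b|^2/\sigma^2). \tag{5}
$$

The spectral density of $\sqrt{2\delta}\,x$ is

$$
\frac{2\delta f}{|1-\varphi|^2}=(1+O(\delta))\operatorname{Re}\frac{1+\varphi}{1-\varphi}.
$$

As $\delta\to0$, each Taylor coefficient of the last fraction tends to that of $(1+z^p)/(1-z^p)$. Thus $\sqrt{2\delta}\,(x_{-p+1},\dots,x_0)$ has limiting covariance $\mathbf I$. Its covariance with any fixed $u_t$ or $\nu_t$ is $O(\sqrt\delta)$. Both $x_t-x_{t-p}-w_t$ and $y_t-\nu_t$ have variance $O(\delta)$.

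Hence, after an invertible map that does not depend on $(b,\sigma)$, the data converge in total variation to

$$
(w_1,\dots,w_n,\ \nu_{-p+1},\dots,\nu_n) \tag{6}
$$

together with an independent standard Gaussian vector. We take $b=0$, $\sigma=1$ as the null. It suffices to find a finite mixture of laws (6) within distance $1/4$ of the null law.

**Step 2.** Let $J:=\lceil p^{1/4}\rceil$ and $\kappa:=s\log J/(2n)$. Put $\ell:=n$ if $n\le\sqrt p$, and $\ell:=1$ otherwise. For $i=1,\dots,s$, independently choose a lag uniformly from $\{\ell(4^iJ+j):1\le j\le J\}$. For large $C_1$, all these lags are below $p$. Give each chosen lag the coefficient $\rho/\sqrt s$.

Successive lags at least double, so their pairwise sums are distinct. Hence $\int|b|^2=\rho^2$ and $\int|b|^4\le2\rho^4$. By the Paley–Zygmund inequality, $|b|^2\ge\rho^2/2$ on a set of measure at least $1/8$. Then (5) gives

$$
\mathcal F\ge\tfrac1{16}\log(1+\rho^2/\sigma^2).
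$$

Let $\mathcal L_b$ be the likelihood ratio of (6) against the null. Two independent draws $b,b'$ share $B\sim\mathrm{Bin}(s,1/J)$ lags.

*Case $n\le\sqrt p$.* Take $\sigma^2=e^{-\kappa}$ and $\rho^2=1-\sigma^2$. Distinct candidate lags use disjoint blocks of $\nu$, so the $n$ rows are independent. Mehler's formula and Bernoulli's inequality give

$$
\mathbb E_0\mathcal L_b\mathcal L_{b'}=(1-\rho^2B/s)^{-n}\le(1-\rho^2)^{-nB/s}=J^{B/2}.
$$

*Case $n>\sqrt p$.* Take $\sigma=1$ and $\rho^2=\kappa$. Integrating out $w$ gives

$$
\mathbb E_0\mathcal L_b\mathcal L_{b'}=\mathbb E\exp\sum_{t=1}^n(b(L)\nu)_t\,(b'(L)\nu)_t .
$$

The symmetric matrix of this quadratic form has trace $n\kappa B/s$, operator norm at most $s\kappa\le1/4$, and squared Frobenius norm at most $ns\kappa^2\le(\log p)^5/\sqrt p$. Since $-\frac12\log(1-2t)\le t+2t^2$ for $|t|\le1/4$, the expectation is at most $J^{B/2}\exp(2(\log p)^5/\sqrt p)$.

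Finally, $\mathbb EJ^{B/2}\le\exp(s/\sqrt J)$. For large $C_1$, the $\chi^2$ divergence of the mixture from the null is thus below $1/4$ in both cases, and so $\mathrm{TV}\le1/4$. In both cases $\mathcal F\ge\kappa/32\ge ck\log p/n$. ∎

### C. False Positive Error and Power Analysis

Both errors of $\mathcal T$ are governed by how much noise least squares can absorb. The usual self-normalized bound involves the log-determinant of a regularized Gram matrix [13]; see [14] for its use in sparse autoregression. For arbitrary predictable regressors, no nontrivial scale-invariant bound exists beyond dimension one [15]. Stationarity and Gaussianity are enough to obtain one.

**Theorem 4 (Over-fitting Bound).** *Let $(\epsilon_t,U_t)_{t\in\mathbb Z}$ be a centered, jointly stationary Gaussian process with $U_t\in\mathbb R^k$. Suppose that $\epsilon_t$ has unit variance and is independent of $\{\epsilon_s\}_{s<t}\cup\{U_s\}_{s\le t}$. Let $\mathbf P$ project onto the column space of the matrix $\mathbf U$ with rows $U_1^\top,\dots,U_n^\top$. Then, for an absolute constant $C_0$ and every $n$,*

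$$
\mathbb E\exp\big(\|\mathbf P\boldsymbol\epsilon\|^2/8\big)\le\exp(C_0k^2).
$$

*Proof.* Each minor of $\mathbf U$ is almost surely zero or almost surely nonzero. After discarding columns, we may therefore assume full column rank. We may also assume $n\ge30k$, since otherwise $\mathbb Ee^{\|\boldsymbol\epsilon\|^2/8}=(4/3)^{n/2}$ suffices.

**Step 1.** Put $V:=\det(\mathbf U^\top\mathbf U)^{1/2}$ and $G_{\boldsymbol\beta}:=\exp\{(\|\boldsymbol\epsilon\|^2-\|\boldsymbol\epsilon-\mathbf U\boldsymbol\beta\|^2)/8\}$. A Gaussian integral, as in the method of mixtures [13], gives

$$
e^{\|\mathbf P\boldsymbol\epsilon\|^2/8}=(8\pi)^{-k/2}\int_{\mathbb R^k}VG_{\boldsymbol\beta}\,d\boldsymbol\beta .
$$

On the other hand,

$$
\int_{\mathbb R^k}V(1+\|\mathbf U\boldsymbol\beta\|^2)^{-k}d\boldsymbol\beta=\int_{\mathbb R^k}(1+\|\mathbf v\|^2)^{-k}d\mathbf v\le\pi^k .
$$

It therefore suffices to prove, for every fixed $\boldsymbol\beta$, that

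$$
\mathbb E[VG_{\boldsymbol\beta}]\le e^{Ck^2}\,\mathbb E\big[V(1+\|\mathbf U\boldsymbol\beta\|^2)^{-k}\big]. \tag{7}
$$

**Step 2.** Let $\mathbf w:=\mathbf U\boldsymbol\beta$, and let $\mathbf T$ be its covariance. Lemmas B.1 and B.2 give

$$
(\mathbb EG_{\boldsymbol\beta})^2\sum_{j=0}^{10k}e_j(\mathbf T)\le e^{Ck^2}.
$$

For $\lambda>0$, the numbers $\lambda^je_j(\mathbf T)/\det(\mathbf I+\lambda\mathbf T)$ are the point probabilities of a sum of independent Bernoulli variables. The variance of such a sum is at most its mean.

If the mean at $\lambda=1$ is at most $6k$, take $\lambda=1$. Chebyshev's inequality then puts at least half the mass on $j\le10k$. Otherwise, choose $\lambda<1$ with mean $6k$, so that at least half the mass lies on $2k\le j\le10k$. In both cases $\det(\mathbf I+\lambda\mathbf T)\le2\lambda^{2k}\sum_{j\le10k}e_j(\mathbf T)$. Hence

$$
\mathbb EG_{\boldsymbol\beta}\le e^{Ck^2}\lambda^k\det(\mathbf I+\lambda\mathbf T)^{-1/2}=e^{Ck^2}\lambda^k\,\mathbb Ee^{-\lambda\|\mathbf w\|^2/2}. \tag{8}
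$$

**Step 3.** Write $\mathbf U$ as a linear function of a standard Gaussian vector $\boldsymbol\zeta$ whose first $n$ coordinates are $\boldsymbol\epsilon$. Reweighting its law by $G_{\boldsymbol\beta}$ gives a centered Gaussian with precision form

$$
\|\boldsymbol\zeta\|^2-\tfrac14\|\boldsymbol\epsilon\|^2+\tfrac14\|\boldsymbol\epsilon-\mathbf w\|^2\ \ge\ \tfrac12\|\boldsymbol\zeta\|^2+\tfrac18\|\mathbf w\|^2 .
$$

Reweighting by $e^{-\lambda\|\mathbf w\|^2/2}$ gives the precision form $\|\boldsymbol\zeta\|^2+\lambda\|\mathbf w\|^2$. The first covariance is thus at most $8$ times the second. By Lemma B.3 and (8),

$$
\mathbb E[VG_{\boldsymbol\beta}]\le e^{Ck^2}\,\mathbb E\big[V\lambda^ke^{-\lambda\|\mathbf w\|^2/2}\big].
$$

For $t\ge0$ we have $\lambda(1+t)\le1+\lambda t\le2ke^{\lambda t/(2k)}$. Therefore $\lambda^ke^{-\lambda t/2}\le(2k)^k(1+t)^{-k}$, which proves (7). ∎

**Corollary 1 (False Positive Error and Power).** *Let $0<\delta<1$ and*

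$$
E:=8\big[C_0(k+1)^2+k\log(2p+1)+\log(4/\delta)\big].
$$

*Suppose that $n\ge41E$, and reject when $\mathcal T>4E/n$. Over $\mathcal P(p,k)$, the false positive probability is at most $\delta$, and the power is at least $1-\delta$ whenever $\mathcal F\ge41E/n$.*

*Proof.* Normalize so that $\operatorname{var}(\tilde\epsilon_t)=1$. Adding $\hat x_t$ to the regressors can only decrease the residual, so

$$
\mathrm{RSS}(S)\ge\|\tilde{\boldsymbol\epsilon}\|^2-\|\mathbf P_S\tilde{\boldsymbol\epsilon}\|^2,
$$

where $\mathbf P_S$ projects onto these at most $k+1$ regressors. Theorem 4 applies if $S$ contains only lags of $x$. Under the null, $\tilde\epsilon=\epsilon$ and it applies to every $S$. There are at most $(2p+1)^k$ sets. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ we have $\|\mathbf P_S\tilde{\boldsymbol\epsilon}\|^2\le E$ for all applicable $S$.

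Under the null, $R_{\rm red}\le\|\boldsymbol\epsilon\|^2$, and $\|\boldsymbol\epsilon\|^2\ge n/2$ except with probability $e^{-n/16}\le\delta/4$. On these events $\mathcal T\le E/(n/2-E)\le4E/n$.

Under the alternative, put $\gamma:=1-e^{-\mathcal F}$, so that $\operatorname{var}(\epsilon_t)=\operatorname{cov}(\epsilon_t,\tilde\epsilon_t)=1-\gamma$. Write $\|\tilde{\boldsymbol\epsilon}\|^2-\|\boldsymbol\epsilon\|^2=\boldsymbol\zeta^\top\mathbf Q\boldsymbol\zeta$, with $\boldsymbol\zeta$ standard Gaussian and $\mathbf Q$ symmetric. Then $\operatorname{tr}\mathbf Q=n\gamma$, $\|\mathbf Q\|\le1$, and

$$
\|\mathbf Q\|_F^2=n+n(1-\gamma)^2-2\|\operatorname{cov}(\tilde{\boldsymbol\epsilon},\boldsymbol\epsilon)\|_F^2\le2n\gamma .
$$

A Gaussian quadratic form falls below its mean by more than $2\|\mathbf Q\|_F\sqrt t+2\|\mathbf Q\|t$ with probability at most $e^{-t}$ [16, Ch. 2]. Hence

$$
\mathbb P\big[\|\tilde{\boldsymbol\epsilon}\|^2-\|\boldsymbol\epsilon\|^2<n\gamma/2-6t\big]\le e^{-t}. \tag{9}
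$$

Take $t=\log(4/\delta)$. We also have $R_{\rm full}\le\|\boldsymbol\epsilon\|^2\le2n$, except with probability $e^{-n/8}\le\delta/4$. Since $n\gamma\ge\frac n2\min(\mathcal F,1)>20E$, these events give $R_{\rm red}-R_{\rm full}\ge n\gamma/2-2E>8E$. Thus $\mathcal T>4E/n$. ∎

### D. False Positives of the Classical Test

Let $\widehat{\mathcal F}:=\log(\mathrm{RSS}_{\rm red}/\mathrm{RSS}_{\rm full})$ be computed by OLS with all $p$ lags.

**Corollary 2.** *For all $p\ge3$ and $n\ge p^3$, some null BVAR$(p)$ model satisfying Assumption 1 has*

$$
\mathbb P\big[n\widehat{\mathcal F}\ge cp^2\big]\ge1-C/p .
$$

*At any fixed nominal level, the worst-case size of the $\chi^2_p$ test therefore tends to one as $p\to\infty$, uniformly in $n\ge p^3$.*

*Proof.* Use the construction of Theorem 2 with $m=\lfloor p/3\rfloor$, and work first under the alternative. There $\tilde\epsilon=u$ and $n\gamma\ge cp^2$, with $\gamma=1-e^{-\mathcal F}$. Also $\mathrm{RSS}_{\rm red}=\|\mathbf u\|^2-\|\mathbf P_1\mathbf u\|^2$, where $\mathbf P_1$ projects onto the $p$ lags of $x$. These span the same space as lags $1,\dots,2m$ of $x$ together with lags $1,\dots,p-2m$ of $u$.

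Let the columns of $\mathbf E$ consist of an orthonormal basis of $W$ restricted to $t=1,\dots,n$, followed by those lags of $u$ divided by $\sqrt n$. Direct computation gives

$$
\mathbb E\|\mathbf E^\top\mathbf E-\mathbf I\|_F^2\le2p^2/n,\qquad \mathbb E\|\mathbf E^\top\mathbf u\|^2=p .
$$

By Markov's inequality, with probability at least $1-C/p$ we have $\mathbf E^\top\mathbf E\succ\mathbf I/2$ and the projection of $\mathbf u$ onto its columns has squared norm below $n\gamma/8$. Projections are continuous at matrices of full rank. By the limit in Step 3 of Theorem 2, the same bound therefore holds for $\|\mathbf P_1\mathbf u\|^2$ when $r$ is close enough to $1$.

Combining this with (9) at $t=n\gamma/24$, the event

$$
\mathrm{RSS}_{\rm red}-\mathrm{RSS}_{\rm full}\ge n\gamma/8,\qquad \mathrm{RSS}_{\rm full}\le2n \tag{10}
$$

has probability at least $1-C/p$. It implies $n\widehat{\mathcal F}\ge n\gamma/32$. Under the null mixture its probability is smaller by at most $3^{-m}$, and some null model does at least as well as the average. ∎

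### E. Discussion of the Results

**Remark 1.** The order $k^2$ in Theorem 4 is sharp. Under the null model of Corollary 2, event (10) forces $2p$ regressors to absorb at least $cp^2$ units of noise variance. Regressors independent of the noise would absorb only $2p$ on average.

**Remark 2.** The two processes in (2) are, up to a sign, time reversals of each other. Time reversal has been used as a diagnostic for GC [17]. Property (c) says that it can become invisible once a smooth trend is unknown. Related forms of leakage from future noise are familiar from demeaning a persistent predictor [18] and from common explosive roots [19].

**Remark 3.** Theorem 2 covers the LASSO-based statistic of [4] with any data-driven penalty and threshold. It also covers de-biased, bootstrap and lag-augmented tests. It does not contradict guarantees whose constants depend on the process. It shows that at the rate $k\log p/n$, such dependence is unavoidable when $k\gg\log p$.

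**Remark 4.** The analysis in [4] treats the reduced model as approximately sparse. Corollary 1 needs no such property, because the optimal reduced predictor $\hat x_t$ enters as a single stationary regressor.

## IV. Concluding Remarks

For stable, stationary Gaussian bivariate autoregressions with a $k$-sparse target equation, $6\le k\le2p$, we showed that the uniform detection limit is of order $(k^2+k\log p)/n$ once $n\gtrsim k^2+k\log p$. The lower bound persists down to $n=k$. Two questions remain. One is how the limit depends on a prescribed stability margin, which our limiting arguments do not quantify. The other is whether a polynomial-time test attains the uniform rate in the sparse case.

## Appendix A: Analysis of the Time-Reversed Pair

We use (1) and (2). Note that $N\ge2m$, so $\eta<10^{-3}$.

**Proposition A.1.** *The polynomial $q$ exists, and property (a) holds.*

*Proof.* The map $q\mapsto q\bar d+\bar qd$ sends real polynomials of degree at most $m$ to symmetric Laurent polynomials of degree at most $m$. Both spaces have dimension $m+1$. If $q$ is in the kernel, then $q/d$ is analytic on the closed disk and has zero real part on the circle. It is then an imaginary constant that is real at $0$, so $q=0$. The map is therefore bijective.

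The equation $d(L)v^0=q(L)u+\nu$ gives the representation of $(u,v^0)$, with noise $(u_t,\ q(0)u_t+\nu_t)$ and $\det\mathbf B_0=d$. The pair $(u,v^1)$ has the law of the time reversal of $(u,-v^0)$. The time reversal of a stable, stationary Gaussian VAR$(m)$ with nonsingular noise is again such a process [20]. ∎

**Proposition A.2.** *Property (b) holds.*

*Proof.* Since $u$ is white, it suffices to predict $u_t$ from the joint past with error variance at most $\varrho^m\le e^{-m\eta}$. The definition of $q$ gives

$$
v':=d(L)v^1-q(L)u=\nu-\Lambda\,\bar d(L)^{-1}u .
$$

Let $\Theta(z):=(z-\varrho)/(1-\varrho z)$, which is causal and has modulus one on the circle. Then

$$
1/\bar d=(1-\varrho^2)^{-m}(\varrho+\Theta)^m\,\Theta^{-m}.
$$

Let $Q$ be the Taylor polynomial of degree $m-1$ of $(\varrho+z)^{-m}$ at $0$. Thus $Q(z)(\varrho+z)^m=1+z^mQ_1(z)$ for a polynomial $Q_1$. Define the causal filter $\psi:=-\Lambda^{-1}(1-\varrho^2)^mQ(\Theta)$. On the circle,

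$$
|\psi|\le\frac{(2\eta)^m}{\Lambda\varrho^{2m}}\sum_{j<m}\binom{m+j-1}j\le\frac12(2\varrho^2)^{-m}\le\frac{\varrho^m}2 .
$$

The process

$$
\xi:=\psi(L)v'-Q_1(\Theta(L))u=w+\psi(L)\nu,\qquad w:=\Theta(L)^{-m}u,
$$

is a causal function of $(u,v^1)$. Here $w$ is white and independent of $\nu$, and $u=\Theta(L)^mw$.

The filter $\Theta^m-(-\varrho)^m$ is strictly causal and has squared $\ell_2$ norm $1-\varrho^{2m}$. Applying it to $\xi$ predicts $u_t$ with error variance at most

$$
\varrho^{2m}+(1-\varrho^{2m})\varrho^{2m}/4\le\varrho^m .\qquad∎
$$

**Proposition A.3.** *Property (c) holds.*

*Proof.* Relabel the window as $1,\dots,N$. The process $\Delta=v^0-v^1$ is obtained from $u$ by the filter $\Lambda/(d\bar d)$. On the circle, $|1-\varrho z|^2\ge\varrho|1-z|^2$. Hence $\xi:=(1-L)^{2m}\Delta$ has spectral density at most $\Lambda^2\varrho^{-2m}$.

Define $\phi_t=0$ for $t\le0$, and $(1-L)^{2m}\phi_t=\xi_t$ for $t\ge1$. Then $\boldsymbol\Delta-\boldsymbol\phi\in\Pi$.

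Let $\mathbf D$ be the $N\times N$ lower triangular Toeplitz matrix of $d$. The contribution of $\nu_1,\dots,\nu_N$ alone shows that $\boldsymbol\Gamma\succeq\mathbf D^{-1}\mathbf D^{-\top}$. Therefore

$$
\operatorname{dist}^2_{\boldsymbol\Gamma}(\boldsymbol\Delta,\Pi)\le\|\mathbf D\boldsymbol\phi\|^2=\|\mathbf G\boldsymbol\xi\|^2,
$$

where $\mathbf G$ is the lower triangular Toeplitz matrix of

$$
\frac{d(z)}{(1-z)^{2m}}=\sum_{j=0}^m\binom mj\frac{(\eta z)^j}{(1-z)^{m+j}} .
$$

Put $K:=2eN/m$, so that $\eta K=1/100$. For $m\le l\le2m$, each of the first $N$ coefficients of $(1-z)^{-l}$ is at most

$$
\binom{N+l-2}{l-1}\le\frac{2m}N\binom{N+l-1}l\le\frac{2m}NK^l .
$$

Thus $\|\mathbf G\|_F\le2mK^m(1+\eta K)^m$, and

$$
\mathbb E\|\mathbf G\boldsymbol\xi\|^2\le4m^2\left(\frac{16\eta K(1+\eta K)}\varrho\right)^{2m}\le4m^2\,36^{-m}\le9^{-m}.\qquad∎
$$

## Appendix B: Technical Lemmas

In the first two lemmas, $w_t=U_t^\top\boldsymbol\beta$ is as in Theorem 4, $\mathbf T_l$ is the covariance of $(w_1,\dots,w_l)$, and $n':=\lfloor n/3\rfloor\ge1$.

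**Lemma B.1.** $(\mathbb EG_{\boldsymbol\beta})^{-2}\ge\det(\mathbf I+\mathbf T_{n'}/16)$.

*Proof.* The matrix $\mathbf H_l:=(\operatorname{cov}(w_t,\epsilon_s))_{1\le t,s\le l}$ is strictly lower triangular. We have $\mathbf w=\mathbf H_n\boldsymbol\epsilon+\mathbf w'$, where $\mathbf w'$ is independent of $\boldsymbol\epsilon$ and has covariance $\mathbf T_n-\mathbf H_n\mathbf H_n^\top$. Gaussian integration gives

$$
\begin{aligned}
(\mathbb EG_{\boldsymbol\beta})^{-2}&=\det\!\Big(\tfrac34\mathbf I+\tfrac14(\mathbf I-\mathbf H_n)(\mathbf I-\mathbf H_n)^\top+\tfrac3{16}(\mathbf T_n-\mathbf H_n\mathbf H_n^\top)\Big)\\
&=\det\big(\boldsymbol\Xi_n+\tfrac1{16}\mathbf H_n\mathbf H_n^\top\big)\ \ge\ \det\boldsymbol\Xi_n,
\end{aligned}
$$

where $\boldsymbol\Xi_l:=\mathbf I-\frac14(\mathbf H_l+\mathbf H_l^\top)+\frac3{16}\mathbf T_l$.

Take independent processes $\xi'$ and $\xi''$, distributed as $\epsilon-w/2$ and $\nu+w/\sqrt8$ respectively, where $\nu$ is white and independent of $(\epsilon,w)$. Then $\boldsymbol\Xi_l$ is the covariance of $l$ consecutive values of the stationary process $(\xi'+\xi'')/\sqrt2$.

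The innovation variance of $\xi'$ is at least $1$. Call that of $\xi''$ $v\ge1$. The innovation variance of $(\xi'+\xi'')/\sqrt2$ is at least $(1+v)/2\ge\sqrt v$. Since $n-n'\ge2n'$,

$$
\det\boldsymbol\Xi_n\ge v^{n'}\det\boldsymbol\Xi_{n'}. \tag{11}
$$

Now work in dimension $n'$. Write $\mathbf H:=\mathbf H_{n'}$ and

$$
\mathbf R:=\mathbf T_{n'}-\mathbf H\mathbf H^\top,\qquad \mathbf M:=\mathbf I+\tfrac18\mathbf H\mathbf H^\top,\qquad \mathbf S:=\tfrac12\big[(\mathbf I-\tfrac12\mathbf H)(\mathbf I-\tfrac12\mathbf H)^\top+\mathbf M\big].
$$

Then $\mathbf R\succeq0$, $\boldsymbol\Xi_{n'}=\mathbf S+\frac3{16}\mathbf R$ and $\mathbf S\preceq\frac52\mathbf M$. Since $\det(\mathbf I-\mathbf H/2)=1$, concavity of $\log\det$ gives $\det\mathbf S\ge1$. Hence

$$
\det\boldsymbol\Xi_{n'}\ge\det\big(\mathbf I+\tfrac3{16}\mathbf R^{1/2}\mathbf S^{-1}\mathbf R^{1/2}\big)\ge\frac{\det(\mathbf M+\frac3{40}\mathbf R)}{\det\mathbf M}\ge\frac{\det(\mathbf I+\mathbf T_{n'}/16)}{\det\mathbf M}. \tag{12}
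$$

Finally, the first $n'$ values of $\nu+w/\sqrt8$ contain the summand $\boldsymbol\nu+\mathbf H\boldsymbol\epsilon/\sqrt8$. This summand has covariance $\mathbf M$ and is independent of the remaining summand and of all values at times $t\le0$. The conditional covariance of the block given those values therefore dominates $\mathbf M$. Its determinant is $v^{n'}$, so $\det\mathbf M\le v^{n'}$. Combining (11) and (12) proves the lemma. ∎

The next lemma uses a Turán-type growth estimate for exponential sums [21], which we prove in the form needed.

**Lemma B.2.** *For $1\le K\le n'$,*

$$
\sum_{j=0}^Ke_j(\mathbf T_n)\le2^{28K^2}\det(\mathbf I+\mathbf T_{n'}/16).
$$

*Proof.* Fix $1\le j\le K$, and let $f(t)=\sum_{l=1}^j\alpha_le^{\mathrm i\omega_lt}$ with real frequencies. Put $s:=\lfloor n'/j\rfloor$, so that $js\le n'$ and $n\le10js$. For $1\le a\le s$,

$$
\sum_{i\ge0}f(a+is)z^i=\frac{P_a(z)}{R(z)},\qquad R(z):=\prod_{l=1}^j(1-e^{\mathrm i\omega_ls}z),\quad \deg P_a<j .
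$$

The coefficients of $R$ have $\ell_1$ norm at most $2^j$. So the coefficients of $P_a$ have $\ell_2$ norm at most $2^j$ times that of the first $j$ terms of the series. The first $10j$ coefficients of $1/R$ have $\ell_1$ norm at most $\binom{11j-1}j\le2^{11j}$. Applying Young's inequality and summing over $a$ gives

$$
\sum_{t=1}^n|f(t)|^2\le2^{24j}\sum_{t=1}^{n'}|f(t)|^2 .
$$

With $\mathbf V_n:=(e^{\mathrm i\omega_lt})_{t\le n,\,l\le j}$, it follows that $\det(\mathbf V_n^H\mathbf V_n)\le2^{24j^2}\det(\mathbf V_{n'}^H\mathbf V_{n'})$.

Let $\mu$ be the spectral measure of $w$. Summing Andréief's identity over the principal $j\times j$ minors, and using the Cauchy–Binet formula, gives

$$
e_j(\mathbf T_n)=\frac1{j!}\int\det(\mathbf V_n^H\mathbf V_n)\,d\mu(\omega_1)\cdots d\mu(\omega_j).
$$

The same identity holds for $n'$. Therefore $e_j(\mathbf T_n)\le2^{24j^2}16^je_j(\mathbf T_{n'}/16)$. Summing over $j$ proves the lemma. ∎

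**Lemma B.3.** *Let $\mathbf U,\mathbf U'$ be centered Gaussian $n\times k$ matrices, $n\ge k$, with $\operatorname{cov}(\operatorname{vec}\mathbf U)\preceq8\operatorname{cov}(\operatorname{vec}\mathbf U')$. Put $V:=\det(\mathbf U^\top\mathbf U)^{1/2}$ and define $V'$ likewise. Then $\mathbb EV\le e^{Ck^2}\mathbb EV'$.*

*Proof.* Fix a set $I$ of $k$ rows, and let $\boldsymbol\zeta$ be standard Gaussian in $\mathbb R^{k^2}$. By the covariance ordering, there are a homogeneous polynomial $\Psi$ of degree $k$ and a contraction $\mathbf K$ such that $\det\mathbf U'_I$ has the law of $\Psi(\boldsymbol\zeta)$ and $\det\mathbf U_I$ has the law of $8^{k/2}\Psi(\mathbf K\boldsymbol\zeta)$.

Expand $\Psi$ in the orthonormal Hermite polynomials $H_\alpha$. The Cauchy–Schwarz inequality and Mehler's formula give

$$
\Psi(\mathbf v)^2\le3^k\,\mathbb E\Psi(\boldsymbol\zeta)^2\sum_\alpha3^{-|\alpha|}H_\alpha(\mathbf v)^2=3^k(9/8)^{k^2/2}e^{\|\mathbf v\|^2/4}\,\mathbb E\Psi(\boldsymbol\zeta)^2 .
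$$

Since $\mathbb Ee^{\|\mathbf K\boldsymbol\zeta\|^2/4}\le2^{k^2/2}$, we obtain $\mathbb E(\det\mathbf U_I)^2\le e^{Ck^2}\mathbb E(\det\mathbf U'_I)^2$. Summing over $I$ by Cauchy–Binet gives $\mathbb EV^2\le e^{Ck^2}\mathbb EV'^2$.

Gaussian hypercontractivity states that $\|\Psi\|_{L^4}\le3^{k/2}\|\Psi\|_{L^2}$ for polynomials of degree at most $k$ [22, Ch. 5]. Applied to each minor, together with Minkowski's inequality, it yields $\|V'\|_{L^4}\le3^{k/2}\|V'\|_{L^2}$. Hölder's inequality then gives $\|V'\|_{L^2}\le3^k\,\mathbb EV'$. Since $\mathbb EV\le\|V\|_{L^2}$, the lemma follows. ∎
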